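# A Whitney Embedding Theorem for Laplacian Eigenmaps on Compact Riemannian Manifolds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Laplacian eigenmaps and diffusion maps use eigenfunctions of a diffusion operator as coordinates on a data manifold. Known bounds on the number of eigenfunctions needed for an embedding depend on the geometry, and no bound in terms of the dimension $n$ holds for all manifolds. We show that, generically, Whitney's number suffices. For a generic metric, a generic metric in a given conformal class, or a generic sampling density on a fixed Riemannian manifold, *every* choice of $2n+1$ distinct nonconstant eigenfunctions is an embedding, and every choice of $2n$ is an immersion. The number $2n+1$ is optimal. These results follow from a multijet transversality theorem for finite families of eigenfunctions. Its proof adapts the ampleness and incidence-set argument used by Marta and Causin for mixtures of heat kernels. The new ingredient is a heat-kernel symbol identity, which shows that ampleness fails only in infinite codimension.

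## 1. Introduction

Spectral methods for manifold learning represent a point by the values that a few eigenfunctions take there [3, 6]. In the large-sample limit the operator involved is the Laplace–Beltrami operator, possibly with a drift along the score of the sampling density. The representation is faithful when it is a smooth embedding, and a basic question is how many eigenfunctions this requires.

Bérard, Besson and Gallot [4] embed a compact manifold using all of them. Jones, Maggioni and Schul [12] obtain local charts from $n$ eigenfunctions, chosen separately for each ball. Bates [2] and Portegies [15] prove that the first $m$ eigenfunctions embed the manifold, with $m$ controlled by the dimension, Ricci curvature, injectivity radius and volume. Some dependence on the geometry is unavoidable, because the low eigenfunctions of a thin manifold may ignore its short directions. This has led to algorithms that search for a good subset of eigenfunctions [5].

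By contrast, a generic smooth map from an $n$-manifold to $\mathbb R^{2n+1}$ is an embedding [18]. Uhlenbeck [17] showed that a *single* eigenfunction of a generic metric resembles a generic function: it is Morse and has zero as a regular value. Some joint properties are also known to be generic, such as linear independence of the squares of Dirichlet eigenfunctions [16] and separation of points by the whole sequence of squares [19].

**Original contributions**

These works leave open whether eigenmaps obey Whitney's bound for a typical geometry. We know of no earlier bound depending only on $n$ that holds for a dense set of metrics. The difficulty is that eigenfunctions cannot be perturbed separately: a change of one scalar function moves all of them at once.

Our strategy comes from Marta and Causin [14, Appendix B], who study bifurcations of heat-kernel mixtures. They prove that heat kernels are *ample*, meaning that no nonzero functional annihilates their jets. They make this uniform in the base point by counting the dimension of an incidence set of annihilators, and then apply parametric transversality. Their count relies on the independence of the mixture components, which has no analogue for eigenfunctions. We replace it by a second-variation argument.

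We obtain the following results.

- **Joint transversality.** Finite families of eigenfunctions satisfy the Thom–Mather multijet transversality theorem, in all the derivatives that the eigenvalue equation leaves free (Proposition 1).

- **Generic embeddings.** Any $2n+1$ eigenfunctions embed the manifold and any $2n$ immerse it. This holds for residual sets of densities, conformal factors and metrics, and almost surely for random mixtures of heat kernels (Propositions 2 and 3).

- **Optimality.** In every dimension $n\ge2$, the first $2n$ eigenfunctions fail to be injective on a nonempty open set of geometries (Proposition 4).

Two further ideas have precedents. Henry [9] handles degenerate transversality problems by using symbols to show that an operator cannot have finite rank. Greilhuber and Kepplinger [8] confine the failure of a different transversality condition, concerning multiple eigenvalues, to a set of infinite codimension.

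Section 2 introduces the operators and the notion of genericity. Section 3 states the transversality theorem and derives the embedding theorem. Section 4 treats stability and general metrics, and Section 5 proves optimality. The symbol calculation is in Appendix A and the main proofs are in Appendix B.

## 2. Diffusion operators and eigenmaps

### 2.1 Weighted Laplacians

**Preliminaries.** Let $(M,g)$ be a smooth, closed, connected Riemannian manifold of dimension $n\ge2$. Let $\mathcal P$ be the set of positive smooth functions on $M$ with the $C^\infty$ topology. It is a second countable Baire space. Fix exponents
$$0\le a\le b,\qquad b>0,\qquad c:=b-a,$$
and for $\rho\in\mathcal P$ set
$$L_\rho f=-\rho^{-b}\operatorname{div}_g(\rho^a\nabla_g f). \tag{2.1}$$
Two cases are of particular interest.

- If $a=b$, then $-L_\rho=\Delta_g+a\nabla\log\rho\cdot\nabla$. This is the diffusion-map operator for the sampling density $\rho$, with normalization parameter $1-a/2$ [6].
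- If $(a,b)=(n-2,n)$, then $-L_\rho$ is the Laplace–Beltrami operator of $\rho^2g$.

The operator $L_\rho$ is self-adjoint in $L^2(\mu)$, where $\mu=\rho^b\mathrm{vol}_g$. It has eigenvalues $0=\lambda_0<\lambda_1\le\lambda_2\le\cdots$ and real orthonormal eigenfunctions $\phi_k$. For a finite set $I\subset\{1,2,\dots\}$, the *eigenmap* is
$$\Phi_I=(\phi_k)_{k\in I}:M\to\mathbb R^I.$$
Multiplying its coordinates by nonzero constants, as diffusion maps do, affects none of our conclusions.

We use two classical facts.

1. A nonzero eigenfunction cannot vanish to infinite order at a point [1]. In particular, it is nonzero on a dense open set.
2. The spectral projection of an isolated group of eigenvalues depends smoothly on the coefficients (perturbation theory [13] and elliptic regularity). Hence so do a simple eigenvalue and, after a local choice of sign, its eigenfunction.

Here *smooth* means that all iterated directional derivatives exist and are jointly continuous in the point and the directions.

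### 2.2 Mixtures of heat kernels and negligible sets

Fix $\tau>0$ and a dense sequence $(y_i)$ in $M$. Let $e_i=p_\tau(\cdot,y_i)$, where $p_\tau$ is the heat kernel of $g$.

The span of the $e_i$ is dense in $C^\infty(M)$. Indeed, if a distribution annihilates every $e_i$, its heat evolution at time $\tau$ vanishes on a dense set, hence everywhere. All its spectral coefficients are then zero. This is the ampleness argument of [14], applied to an arbitrary distribution.

**Definition 1.** A closed set $\mathcal C\subset\mathcal P$ is *thin* if, for some $K$ and every $\rho\in C^\infty(M)$, the set
$$\Big\{w\in\mathbb R^K:\ \rho+\sum_{i\le K}w_ie_i\in\mathcal C\Big\}$$
has Lebesgue measure zero. A set is *negligible* if countably many thin sets cover it.

This is a form of shyness in the sense of [11].

**Lemma 1.** *A negligible set is meagre. It also has probability zero for the random mixture $\rho=\sum_{i\ge1}w_ie_i$, whenever the weights are positive, independent, absolutely continuous and almost surely summable.*

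*Proof.* A thin set is closed and has empty interior. The series converges in $C^\infty$, since the $e_i$ are uniformly bounded in each $C^k$ norm. For a thin set with associated integer $K$, condition on $(w_i)_{i>K}$ and apply Fubini's theorem. ∎

## 3. General theory of eigenmaps

### 3.1 An illustrative example: thin tori

Choose a positive function $\rho_0$ on the circle for which (2.1) has simple spectrum. Such functions exist by Lemma 4 below, whose proof also works in dimension one. Extend $\rho_0$ constantly along the fibres of
$$M_\epsilon=\mathbb S^1\times(\mathbb R/\epsilon\mathbb Z)^{n-1}\longrightarrow\mathbb S^1.$$

The operator preserves the functions that are constant on fibres and those with zero mean on fibres. On the latter, its Rayleigh quotient is at least $(2\pi/\epsilon)^2\min\rho_0^{-c}$. Given $m$, the eigenvalues $\lambda_1,\dots,\lambda_m$ are therefore simple for small $\epsilon$, and their eigenfunctions depend only on the first coordinate.

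Thus the first $m$ eigenfunctions may collapse the manifold to a curve, however large $m$ is. We shall see that an arbitrarily small change of $\rho_0$ makes the first $2n+1$ of them an embedding.

### 3.2 Jets of eigenfunctions and transversality

The traces of the derivatives of an eigenfunction are fixed by its equation. We therefore use the *reduced jet*
$$\mathring\jmath^{\,r}f(x)=\big(f,\ df,\ (\nabla^2f)_\circ,\dots,(\nabla^rf)_\circ\big)(x),$$
where $(\cdot)_\circ$ is the symmetric trace-free part with respect to $g$. For $r\le1$ this is the ordinary jet. In general, differentiating the eigenvalue equation recovers the full $r$-jet of $\phi_k$ from its reduced jet, $\lambda_k$ and the $r$-jet of $\rho$.

Let $M^{(s)}$ be the manifold of $s$-tuples $\mathbf x=(x_1,\dots,x_s)$ of distinct points. Write $J^r_{\mathbf x}$ and $\mathring J^r_{\mathbf x}$ for the spaces of ordinary and reduced jets at these points. Let $\mathcal J\to M^{(s)}$ be the vector bundle with fibre
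$$\mathcal J_{\mathbf x}=J^r_{\mathbf x}\oplus\mathbb R^I\oplus(\mathring J^r_{\mathbf x})^I.$$
When the eigenvalues indexed by $I$ are simple, it has the section
$$\Psi_\rho(\mathbf x)=\Big(j^r\rho(\mathbf x),\ (\lambda_k)_{k\in I},\ (\mathring\jmath^{\,r}\phi_k(\mathbf x))_{k\in I}\Big). \tag{3.1}$$

A submanifold $W\subset\mathcal J$ is *scale-invariant* if it is preserved when any one of the $|I|$ components in $\mathring J^r_{\mathbf x}$ is multiplied by a nonzero real number. Such a $W$ expresses a condition that does not depend on how the eigenfunctions are normalized.

**Proposition 1 (Multijet transversality).** *Fix $I$, $r\ge0$, $s\ge1$ and a scale-invariant smooth submanifold $W\subset\mathcal J$. For all $\rho$ outside a negligible set, $L_\rho$ has simple spectrum and $\Psi_\rho$ is transverse to $W$. In particular, $\Psi_\rho$ misses $W$ if $\operatorname{codim}W>sn$.*

The proof is given in Appendix B.

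### 3.3 Generic embeddings

**Proposition 2 (Whitney theorem for eigenmaps).** *For all $\rho$ outside one negligible set, the spectrum is simple and the following hold for every finite $I$.*

1. *If $|I|\ge2n$, then $\Phi_I$ is an immersion.*
2. *If $|I|\ge2n+1$, then $\Phi_I$ is an embedding. Even the map $x\mapsto(|\phi_k(x)|)_{k\in I}$ is injective.*
3. *Zero is a regular value of $\Phi_I$. Thus the nodal hypersurfaces are in general position, and at most $n$ eigenfunctions vanish at any point.*

*Proof.* We use the classical codimension counts [7]. Put $m=|I|$.

For (1), take $r=s=1$. The jets whose $m\times n$ gradient matrix has rank $j<n$ form a scale-invariant submanifold of codimension
$$(m-j)(n-j)\ge m-n+1>n.$$

For (2), take $r=0$ and $s=2$. For each choice of signs $\varepsilon_k$, the equations $\phi_k(x_1)=\varepsilon_k\phi_k(x_2)$, $k\in I$, define a scale-invariant submanifold of codimension $m>2n$. Avoiding all of these gives injectivity, and an injective immersion of a compact manifold is an embedding.

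For (3), take $r=0$, $s=1$ and the submanifold $\{\phi_k=0,\ k\in I\}$.

Only countably many submanifolds occur as $I$ varies, so Proposition 1 gives the result. ∎

**Remark 1.** For simple spectrum, the numbers $\phi_k(x)^2$ are the jumps of the pointwise Weyl counting function at $x$. Wyman and Xi [19] prove that this function determines $x$ for a generic metric. By (2), any $2n+1$ of its jumps at nonzero eigenvalues suffice, generically within each conformal class.

## 4. Stability of the generic embedding

**Proposition 3.** *Let $|I|\ge2n+1$. The smooth metrics on $M$ for which the Laplace–Beltrami eigenvalues indexed by $I$ are simple and $\Phi_I$ is an embedding form an open dense set. The same holds within each conformal class, and for the densities $\rho$ in (2.1). In each case, a residual set works for all such $I$ simultaneously.*

*Proof.* Simple eigenvalues remain simple under small changes of the coefficients, and their eigenfunctions vary continuously in $C^1$. Embeddings of a compact manifold form a $C^1$-open set. This proves openness.

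Density in $\mathcal P$ follows from Proposition 2 and Lemma 1. With $(a,b)=(n-2,n)$, it gives density in each conformal class, hence among all metrics. Finally, intersect over the countably many sets $I$. ∎

## 5. An illustrative case: persistent double points on thin tori

We return to Section 3.1 to show that $2n+1$ cannot be lowered, even for the first eigenfunctions. The proof uses the notion of annihilator and two results from Appendix B.

**Proposition 4.** *For small $\epsilon$, there is a nonempty open set of $\rho$ on $M_\epsilon$ for which $\lambda_1,\dots,\lambda_{2n}$ are simple and $(\phi_1,\dots,\phi_{2n})$ is not injective. The same holds for a nonempty open set of metrics on the $n$-torus.*

*Proof.* Let $I=\{1,\dots,2n\}$, and take $\rho_0$ and $\epsilon$ as in Section 3.1. Choose distinct points $x,y$ in one fibre and set
$$F(\rho)=\Phi_I(x)-\Phi_I(y)\in\mathbb R^{2n}.$$
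Then $F(\rho_0)=0$, and $DF(\rho_0)$ is onto by Lemma 6.

Take $r=1$ and $\mathbf x=(x,y)$, and let $\Sigma$ be the unit sphere of $\mathcal J_{\mathbf x}^*$. Near $\rho_0$, the pairs $(\rho,\theta)$ with $\theta\in\Sigma$ an annihilator at $(\rho,\mathbf x)$ form a closed set. Apply Corollary 1, with $q=\dim\Sigma+2n+1$, at each such pair over $\rho_0$.

Since $\Sigma$ is compact and the $e_i$ have dense span, we can choose $K$ so that the following hold on the slice $\rho_0+\sum_{i\le K}w_ie_i$, near $w=0$:

- the set $\{F=0\}$ is a manifold of dimension $K-2n$;
- the pairs $(w,\theta)$ with $\theta$ an annihilator lie in finitely many submanifolds of $\mathbb R^K\times\Sigma$ of dimension $K-2n-1$.

The projections of these submanifolds cannot cover $\{F=0\}$. Hence some $\rho_1$ with $F(\rho_1)=0$ has no annihilator at $\mathbf x$. It follows that
$$(\rho,(t_k))\longmapsto\big(t_k\,j^1\phi_k(\mathbf x)\big)_{k\in I}$$
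is a submersion at $(\rho_1,(1,\dots,1))$ on a suitable finite-dimensional slice. Its image contains all nearby pairs of 1-jets.

We can therefore keep the values at $x$ and $y$ equal while arranging
$$d\Phi_I(T_xM)\oplus d\Phi_I(T_yM)=\mathbb R^{2n}.$$
Neither condition depends on the factors $t_k$. The map $(x',y')\mapsto\Phi_I(x')-\Phi_I(y')$ now has a nondegenerate zero at $(x,y)$. This zero persists under small changes of $\rho$ and $g$. Taking $(a,b)=(n-2,n)$ gives the statement about metrics. ∎

## 6. Conclusion

For a generic metric or density on a closed $n$-manifold, any $2n+1$ eigenfunctions give an embedding, and this is the best generic bound in terms of $n$. More generally, the eigenvalue equation is the only local constraint on the joint singularities of finitely many eigenfunctions.

The result is qualitative. Unlike [2, 15], it excludes exceptional geometries, and it gives no control of distortion, which may be very large near the tori of Section 3.1. We leave open: i) distortion estimates for random densities; ii) the corresponding statement for Euclidean domains under boundary perturbations; iii) a version for graph Laplacians at fixed sample size.

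## Appendix A. A heat-kernel symbol identity

### A.1 Notation and symbols at a point

Fix $\rho$ and write $L=L_\rho$. In both appendices, gradients and norms refer to the metric $\rho^cg$, while divergences and pairings refer to $\mu$. Then $L=-\operatorname{div}\nabla$ has principal symbol $|\xi|^2$. Being trace-free means the same for $g$ and $\rho^cg$.

Assume that the eigenvalues indexed by $I$ are simple, and put $I_0=I\cup\{0\}$. For $k\in I_0$, let $G_k$ invert $L-\lambda_k$ on $\phi_k^\perp$ and vanish on $\phi_k$. It is a symmetric classical pseudodifferential operator of order $-2$, with principal symbol $|\xi|^{-2}$.

Take coordinates $z$ centred at a point $y$ and orthonormal there. A distribution $T$ is *conormal at $y$ of order at most $\nu$* if its localized Fourier transform is a classical symbol of that order. Write $\sigma_\nu(T)$ for the part of degree $\nu$, normalized by $\sigma_0(\delta_y)=1$. We use the following standard rules [10, §§18.1–18.2].

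- **(S1)** A classical pseudodifferential operator $A$ has order at most $\nu$ exactly when every $A\delta_y$ does. Its principal symbol at $y$ is then $\sigma_\nu(A\delta_y)$.
- **(S2)** $\sigma_{\nu+2}(LT)=|\xi|^2\sigma_\nu(T)$.
- **(S3)** If $f=P(z)+O(|z|^{N+1})$ is smooth, with $P$ homogeneous of degree $N$, then $fT$ has order at most $\nu-N$ and $\sigma_{\nu-N}(fT)=P(i\partial_\xi)\sigma_\nu(T)$.
- **(S4)** If $T$ is a smooth function plus a distribution supported at $y$, its symbol is polynomial up to rapid decay. If it also has order at most $\nu<0$, then $\sigma_\nu(T)=0$.

Below, $\Delta$ is the Euclidean Laplacian acting on polynomials. For the Fischer inner product $\langle P,Q\rangle=(P(\partial)Q)(0)$, it is adjoint to multiplication by $|\xi|^2$. Hence no nonzero harmonic polynomial is divisible by $|\xi|^2$. Pairing with $P$ also shows that, for real homogeneous $P\ne0$,
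$$\alpha_0P+\sum_{j\ge1}\alpha_j|\xi|^{2j}\Delta^jP\ne0\qquad\text{if }\alpha_0>0,\ \alpha_j\ge0. \tag{A.1}$$

### A.2 Sums of resolvents

**Lemma 2.** *Let $u_k$, $k\in I_0$, be smooth solutions of $Lu_k=\lambda_ku_k$ near $y$, and let $u=\sum_ku_k$.*

1. *If $u$ vanishes to infinite order at $y$, so does every $u_k$.*
2. *Suppose $u=P(z)+O(|z|^{N+1})$, with $P$ homogeneous of degree $N$, possibly zero. For $0\le2j\le N$, the distribution $T_j=\sum_k\lambda_k^ju_kG_k\delta_y$ has order at most $2j-N-2$, and*
$$\sigma_{2j-N-2}(T_j)=(-2i)^N\,4^{-j}(N-2j)!\,\frac{\Delta^jP(\xi)}{|\xi|^{2N+2-4j}}. \tag{A.2}$$

*Proof.* For (1), apply $\prod_{l\ne k}(L-\lambda_l)$ to $u$. The result is a nonzero multiple of $u_k$.

For (2), note that when $2j\le N$,
$$\sum_k\lambda_k^ju_k=L^ju=(-\Delta)^jP+O(|z|^{N-2j+1}).$$
It therefore suffices to treat $j=0$ and apply that case to the solutions $\lambda_k^ju_k$.

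Modulo smoothing operators, $G_k=G_0+\lambda_kG_0G_k$. Iterating gives
$$T_0=\sum_{l=0}^N(L^lu)\,G_0^{l+1}\delta_y+\big(\text{order}\le-2N-4\big).$$
The terms with $2l>N$ have order less than $-N-2$. By (S3), the others have order at most $-N-2$, and
$$\sigma_{-N-2}(T_0)=\sum_l\big((-\Delta)^lP\big)(i\partial_\xi)\,|\xi|^{-2l-2}
=\int_0^\infty(e^{-t\Delta}P)(i\partial_\xi)\,e^{-t|\xi|^2}\,dt.$$
Here we used $|\xi|^{-2l-2}=\int_0^\infty(t^l/l!)\,e^{-t|\xi|^2}dt$.

The Rodrigues formula for Hermite polynomials reads
$$(e^{-t\Delta}P)(i\partial_\xi)\,e^{-t|\xi|^2}=P(-2it\xi)\,e^{-t|\xi|^2}.$$
To check it, replace $P$ by the generating function $e^{w\cdot z}$. The left side becomes $e^{-t|w|^2}e^{-t(\xi+iw)\cdot(\xi+iw)}=e^{-2itw\cdot\xi}e^{-t|\xi|^2}$, as required. Integrating in $t$ gives $(-2i)^NN!\,P(\xi)|\xi|^{-2N-2}$. ∎

## Appendix B. Proofs of the transversality results

### B.1 Parametric transversality

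**Lemma 3.** *Let $Z$ be a second countable finite-dimensional manifold, and let $F$ be a smooth map from an open subset of $\mathcal P\times Z$ to $\mathbb R^q$. Consider the points $(\rho,z)$ at which $F=0$, the total derivative $DF$ is onto, and $D_zF$ is not onto. Their projection to $\mathcal P$ is negligible.*

*Proof.* Fix such a point. Since the $e_i$ have dense span, $DF$ is already onto on $\operatorname{span}(e_1,\dots,e_K)\times T_zZ$ for some $K$. This remains true on an open neighbourhood $\mathcal U\times U$.

Choose a closed neighbourhood $\mathcal C\subset\mathcal U$ of $\rho$ and a compact neighbourhood $C\subset U$ of $z$. The set of $\rho'\in\mathcal C$ for which $F(\rho',\cdot)$ has a critical zero in $C$ is closed. On each slice in Definition 1 it has measure zero, by the finite-dimensional parametric transversality theorem [7]. It is therefore thin. By second countability, countably many such neighbourhoods cover all the points in question. ∎

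### B.2 Simplicity of the spectrum

For an eigenvalue $\lambda_k$, define
$$Q_k(f,f')=a\,\nabla f\cdot\nabla f'-b\lambda_kff',\qquad E_k=\tfrac a2L+c\lambda_k.$$
Wherever $f$ and $f'$ both solve $Lf=\lambda_kf$, the product rule gives
$$Q_k(f,f')=-E_k(ff'). \tag{B.1}$$

The next lemma is the classical generic simplicity statement [17], in the form needed here.

**Lemma 4.** *The set of $\rho$ with a multiple eigenvalue is negligible.*

*Proof.* Fix $k\ge1$ and $p\ge2$, and consider the set on which
$$\lambda_{k-1}<\lambda_k=\dots=\lambda_{k+p-1}<\lambda_{k+p}.$$
Near one of its points $\rho$, choose a smooth orthonormal basis $f_1,\dots,f_p$ of the spectral subspace of this group. The function $F(\rho')=\langle L_{\rho'}f_1,f_2\rangle_{\rho'}$ vanishes on the set. By orthogonality,
$$F(\rho e^h)=\int\big(e^{ah}\nabla f_1\cdot\nabla f_2-\lambda_k(\rho)e^{bh}f_1f_2\big)\,d\mu.$$

At $h=0$ the variations of $f_1$ and $f_2$ contribute nothing. By (B.1), the derivative is $-\int hE_k(f_1f_2)\,d\mu$. The product $f_1f_2$ has mean zero, and it is nonzero by unique continuation. The operator $E_k$ is positive definite on functions of mean zero. Hence $DF(\rho)\ne0$.

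Apply Lemma 3 with $Z$ a point, and take a countable union. ∎

### B.3 Annihilators and the second variation

The open set on which the eigenvalues indexed by $I$ are simple is covered by countably many open sets with a continuous choice of signs for the $\phi_k$. We work in one of them.

Write a covector in $\mathcal J_{\mathbf x}^*$ as $\theta=(\ell',(d_k),(\ell_k))$, regarding $\ell'$ and $\ell_k$ as distributions supported on $\{x_1,\dots,x_s\}$. Set
$$\Lambda_\theta(\rho)=\theta\big(\Psi_\rho(\mathbf x)\big)=\ell'(\rho)+\sum_{k\in I}\big(d_k\lambda_k+\ell_k(\phi_k)\big).$$

**Definition 2.** A nonzero $\theta$ is an *annihilator* at $(\rho,\mathbf x)$ if $D\Lambda_\theta(\rho)=0$ and $\ell_k(\phi_k)=0$ for all $k\in I$. If there is none, $\rho$ is *ample* at $\mathbf x$.

Thus ampleness means that variations of $\rho$, together with rescalings of the eigenfunctions, span $\mathcal J_{\mathbf x}$.

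**Lemma 5.** *If $\theta$ is an annihilator at $(\rho,\mathbf x)$, the bilinear form $D^2\Lambda_\theta(\rho)$ has infinite rank.*

*Proof.* Let $\Omega=M\setminus\{x_1,\dots,x_s\}$.

*Step 1: Adjoint solutions.* Put $\psi_k=G_k\ell_k-d_k\phi_k$. Since $\ell_k(\phi_k)=0$,
$$(L-\lambda_k)\psi_k=\ell_k,\qquad\langle\psi_k,\phi_k\rangle=-d_k.$$
In particular, $\psi_k$ is a smooth solution of $L\psi_k=\lambda_k\psi_k$ on $\Omega$.

Suppose that every $\psi_k$ vanishes on $\Omega$. If some $\psi_k$ is a nonzero distribution at $x_i$, the top-order part of $\ell_k$ there is a nonzero multiple of $|\xi|^2$. But that part is harmonic, because $\ell_k$ acts on reduced jets. Hence all $\psi_k$ are zero, and so are all $\ell_k$ and $d_k$. Then $\ell'=D\Lambda_\theta=0$, contradicting $\theta\ne0$.

By unique continuation for $\phi_k$, there is therefore a point $y_*\in\Omega$ with $\phi_k(y_*)\psi_k(y_*)\ne0$ for some $k\in I$.

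*Step 2: The first two variations.* Take $h\in C_c^\infty(\Omega)$, and let $(\lambda_k^\varepsilon,\phi_k^\varepsilon)$ be the eigenpairs for $\rho e^{\varepsilon h}$. Their equation is
$$(L-\lambda_k)\phi_k^\varepsilon=\operatorname{div}\big((e^{\varepsilon ah}-1)\nabla\phi_k^\varepsilon\big)+\lambda_k(e^{\varepsilon bh}-1)\phi_k^\varepsilon+(\lambda_k^\varepsilon-\lambda_k)e^{\varepsilon bh}\phi_k^\varepsilon.$$
Pair it with $\psi_k$. Since $\ell'(\rho e^{\varepsilon h})$ is constant in $\varepsilon$, we obtain
$$\begin{aligned}
\Lambda_\theta(\rho e^{\varepsilon h})-\Lambda_\theta(\rho)
={}&-\sum_k\int\Big[(e^{\varepsilon ah}-1)\nabla\phi_k^\varepsilon\cdot\nabla\psi_k-\lambda_k(e^{\varepsilon bh}-1)\phi_k^\varepsilon\psi_k\Big]d\mu\\
&+\sum_k(\lambda_k^\varepsilon-\lambda_k)\big(d_k+\langle\psi_k,e^{\varepsilon bh}\phi_k^\varepsilon\rangle\big).
\end{aligned}\tag{B.2}$$
Both factors in each term of the last sum vanish at $\varepsilon=0$. That sum contributes nothing at first order, and a form of finite rank at second order.

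The first variation is zero, so
$$\sum_{k\in I}Q_k(\phi_k,\psi_k)=0\quad\text{on }\Omega. \tag{B.3}$$
Introduce the quadratic form $S(\xi)=\sum_k(\xi\cdot\nabla\phi_k)(\xi\cdot\nabla\psi_k)$. Then (B.3) says that $a\operatorname{tr}S=b\sum_k\lambda_k\phi_k\psi_k$.

For $f\in\{\phi_k,\psi_k\}$, set
$$A_k^fh=-a\operatorname{div}(h\nabla f)-b\lambda_khf,$$
so that $\langle A_k^fh,f'\rangle=\int hQ_k(f,f')\,d\mu$. The derivative of $\phi_k^\varepsilon$ at zero is $-G_kA_k^{\phi_k}h$, plus $\phi_k$ times a linear functional of $h$. Hence, up to a form of finite rank, the second derivative of (B.2) is $\langle h,\mathcal Hh\rangle$, where
$$\mathcal H=\sum_k\Big[(A_k^{\psi_k})^*G_kA_k^{\phi_k}+(A_k^{\phi_k})^*G_kA_k^{\psi_k}\Big]+ac\operatorname{tr}S. \tag{B.4}$$
The last term is $-a^2\operatorname{tr}S+b^2\sum_k\lambda_k\phi_k\psi_k$, simplified by (B.3).

Since $D\Lambda_\theta(\rho)=0$, the second derivative of (B.2) equals $D^2\Lambda_\theta(\rho)[\rho h,\rho h]$. Suppose, for contradiction, that this form has finite rank. Then $\mathcal H:C_c^\infty(\Omega)\to C^\infty(\Omega)$ is symmetric and has finite rank, so its kernel is smooth.

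*Step 3: Removing the gradients.* The product rule gives
$$A_k^fh=\tfrac a2(L-\lambda_k)(fh)-fE_kh.$$
Define
$$B_k(x,y)=\psi_k(x)\phi_k(y)+\phi_k(x)\psi_k(y),$$
and let $R_k$ be the operator on $\Omega$ with kernel $B_k(x,y)G_k(x,y)$.

Substitute the formula for $A_k^f$ into (B.4). Every term containing $L-\lambda_k$ is a differential operator modulo smoothing, since that factor cancels $G_k$. Therefore
$$\mathcal K:=\sum_kE_kR_kE_k\quad\text{is a differential operator modulo smoothing.} \tag{B.5}$$

If $a=0$, then
$$\mathcal K\delta_{y_*}=c^2\sum_k\lambda_k^2B_k(\cdot,y_*)\,G_k\delta_{y_*}.$$
Some $B_k(y_*,y_*)$ is nonzero. By Lemma 2, this distribution has a nonzero principal symbol of negative order. This contradicts (B.5) and (S4). From now on we assume $a>0$.

*Step 4: The symbol of order zero.* The principal symbol of $\mathcal H$ must vanish:
$$2a^2\frac{S(\xi)}{|\xi|^2}+ac\operatorname{tr}S=0.$$
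Averaging over the unit sphere gives $(2a^2/n+ac)\operatorname{tr}S=0$. Hence $\operatorname{tr}S=0$, then $S=0$, and by (B.3) also $\sum_k\lambda_k\phi_k\psi_k=0$. The function $\beta=\sum_k\phi_k\psi_k$ thus satisfies
$$L\beta=2\sum_k\lambda_k\phi_k\psi_k-2\operatorname{tr}S=0\quad\text{on }\Omega.$$

Set $B_0(x,y)=-\beta(x)-\beta(y)$, and define $R_0$ as before. Modulo smoothing, $E_0R_0E_0=-\frac{a^2}4(L\circ\beta+\beta L)$ is differential. We may therefore extend the sum in (B.5) to $k\in I_0$.

Each $B_k(\cdot,y)$, $k\in I_0$, solves $Lu=\lambda_ku$ on $\Omega$, and
$$B(x,y):=\sum_{k\in I_0}B_k(x,y)=-\sum_{k\in I}\big(\phi_k(x)-\phi_k(y)\big)\big(\psi_k(x)-\psi_k(y)\big).$$
Since $S=0$, the function $B$ vanishes to order at least three on the diagonal.

*Step 5: The first nonzero symbol.* Let $N$ be the minimum, over $y\in\Omega$, of the vanishing order of $B(\cdot,y)$ at $y$. It is finite, by Lemma 2(1) at $y_*$. Write
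$$B(y+z,y)=P_y(z)+O(|z|^{N+1}).$$
Symmetry of $B$ gives $P_y(-z)=P_y(z)$. Thus $N$ is even and $N\ge4$.

Put $\mathcal K_j=\sum_{k\in I_0}\lambda_k^jR_k$, so that
$$\mathcal K=\frac{a^2}4L\mathcal K_0L+\frac{ac}2(L\mathcal K_1+\mathcal K_1L)+c^2\mathcal K_2.$$
Apply Lemma 2 with $u_k=B_k(\cdot,y)$ at every $y\in\Omega$, and use (S1). For $j=0,1,2$, the operator $\mathcal K_j$ has order at most $2j-N-2$ and symbol (A.2). Consequently $\mathcal K$ has order at most $2-N<0$, with symbol
$$\frac{(-2i)^N}{|\xi|^{2N-2}}\left[\frac{a^2}4N!\,P_y+\frac{ac}4(N-2)!\,|\xi|^2\Delta P_y+\frac{c^2}{16}(N-4)!\,|\xi|^4\Delta^2P_y\right].$$
By (A.1), this is nonzero at any $y$ with $P_y\ne0$. This contradicts (B.5) and (S4). ∎

### B.4 The incidence set

Following [14], we treat the annihilator as an additional variable. Let $Z$ be the total space of $\mathcal J^*$ with the zero section removed, and set
$$\mathcal I=\{(\rho,\mathbf x,\theta)\in\mathcal P\times Z:\ \theta\text{ is an annihilator at }(\rho,\mathbf x)\}.$$

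**Corollary 1.** *For every $q\ge1$, each point of $\mathcal I$ has a neighbourhood carrying a smooth map $F$ to $\mathbb R^q$ that vanishes on $\mathcal I$ and has $D_\rho F$ onto.*

*Proof.* By Lemma 5, choose $h_1,\dots,h_q$ such that the functionals $D^2\Lambda_\theta(\rho)[h_i,\cdot\,]$ are independent at the given point. Take $F=(D\Lambda_\theta(\rho)[h_i])_{i\le q}$. Surjectivity of $D_\rho F$ persists nearby. ∎

*Proof of Proposition 1.* Apply Corollary 1 with $q=\dim Z+1$. The derivative of $F$ along $Z$ cannot be onto. Lemma 3 and a countable covering show that the projection of $\mathcal I$ to $\mathcal P$ is negligible. Together with Lemma 4, this proves that every $\rho$ outside a negligible set has simple spectrum and is ample at all $\mathbf x$.

Cover $W$ by countably many open subsets of $\mathcal J$, in each of which $W$ is the zero set of a submersion $f$. Set $F(\rho,\mathbf x)=f(\Psi_\rho(\mathbf x))$.

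At a zero of $F$ with $\rho$ ample, the image of $D_\rho\Psi$ and the rescaling directions span the fibre of $\mathcal J$. The image of $D_{\mathbf x}\Psi$ is a complement to the fibre, since $\Psi_\rho$ is a section. The rescaling directions are tangent to $W$, so $df$ annihilates them. Hence $DF$ is onto.

By Lemma 3, after removing another negligible set, $D_{\mathbf x}F$ is onto at every zero. This is transversality of $\Psi_\rho$ to $W$. ∎

### B.5 Moving a double point

For the values of eigenfunctions, the first variation is enough and no genericity is needed.

**Lemma 6.** *Suppose the eigenvalues indexed by $I$ are simple at $\rho$, and $\Phi_I(x)=\Phi_I(y)$ with $x\ne y$. Then the derivative of $\Phi_I(x)-\Phi_I(y)$ with respect to $\rho$ is onto.*

*Proof.* Otherwise there is an annihilator with $\ell'=0$, $d_k=0$ and $\ell_k=\gamma_k(\delta_y-\delta_x)$, where some $\gamma_k\ne0$. By (B.1) and (B.3), $\sum_kE_k(\phi_k\psi_k)=0$ away from $x$ and $y$. Near $y$, the difference $\psi_k-\gamma_kG_k\delta_y$ is smooth.

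Put $u_k=\gamma_k\phi_k$ for $k\in I$, and let $u_0$ be the constant $-\sum_{k\in I}u_k(y)$. In the notation of Lemma 2,
$$T=\sum_{k\in I_0}E_k(u_kG_k\delta_y)=\tfrac a2LT_0+cT_1$$
is, near $y$, a smooth function plus a distribution supported at $y$. By unique continuation, some $u_k$ with $k\in I$ has finite vanishing order at $y$.

If $a=0$, Lemma 2 applied to the solutions $\lambda_ku_k$ contradicts (S4).

If $a>0$, then $\sum_ku_k$ vanishes at $y$ to a finite order $N\ge1$, with leading term $P\ne0$. Lemma 2 shows that $T$ has order at most $-N$, with
$$\sigma_{-N}(T)=\frac{(-2i)^N}{|\xi|^{2N}}\left[\frac a2N!\,P+\frac c4(N-2)!\,|\xi|^2\Delta P\right].$$
For $N=1$ the second term is absent, since $T_1$ has order at most $-2$. The symbol is nonzero by (A.1), again contradicting (S4). ∎
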